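\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Cin}{C_{\mathrm{inst}}}
\newcommand{\Bm}{\bar B}

\begin{document}
\allowdisplaybreaks

\title{When Does Feedback Increase the Capacity of the Unit-Battery Binary Energy Harvesting Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a memoryless channel with binary input and finite output alphabet. Its transmitter has a unit battery, recharged by i.i.d.\ Bernoulli$(p)$ energy arrivals that the transmitter observes causally and the receiver does not observe. We show that for every $0<p<1$, feedback strictly increases capacity unless the channel is noiseless or useless. Earlier proofs of a gain concerned the erasure channel with arrivals known to the receiver. Our proof also shows that on the noiseless unit-battery channel, Shannon strategies that use only the current battery level do not achieve capacity, contrary to a conjecture of Mao and Hassibi. For a battery of any finite size that is filled by each arrival, we prove a feedback gain on the same noisy channels when $p$ is close to $1$. Finally, for a unit battery with arrivals known noncausally at both ends, we determine exactly which binary-input channels gain from feedback.
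\end{abstract}

\section{Introduction}

In the basic model of energy harvesting communication, i.i.d.\ energy arrivals charge a battery at the transmitter. The transmitter sees the arrivals as they occur, and the receiver sees only the channel output. With an unlimited battery, the Gaussian channel has the same capacity as under an average power constraint \cite{ozel}. With a finite battery, the known general expressions are multi-letter \cite{mao13,mao17,sno}. The most studied discrete case has binary inputs and a unit battery. Without noise it is equivalent to a timing channel \cite{tut}, and its capacity can be computed to any precision \cite{behc}. For noisy channels with feedback, \cite{ssp} gives a multi-letter formula and \cite{behc} gives numerical achievable rates.

Shaviv, \"Ozg\"ur and Permuter \cite{sop15} asked whether feedback can increase the capacity of such a channel. They showed that it can for the binary erasure channel (BEC) with a unit battery, when the arrivals are periodic, or i.i.d.\ and known noncausally at both ends. Their later paper \cite{sop18} gives capacity formulas for general memoryless channels and for causal knowledge at the transmitter, and again exhibits a gain for the BEC. In all these results the receiver knows the recharge times, so the transmission splits into independent epochs that can be optimized one at a time. Feedback gains are also known for the binary symmetric channel (BSC) with no consecutive ones and small crossover probability \cite{spk}, and for a channel with one-step state lookahead \cite{ghw}. To our knowledge, the question has remained open for the basic model, in which the receiver cannot identify the epochs.

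We answer it for the unit battery, for every binary-input discrete memoryless channel and every arrival probability $0<p<1$. Feedback increases capacity if and only if the two output distributions differ and their supports overlap (Theorem~\ref{thm:main}). This covers all nondegenerate BECs, BSCs and Z-channels. The proof evaluates neither capacity. It assumes that they are equal and derives incompatible properties of an optimal input. Its main step (Theorem~\ref{thm:inst}) also refutes the conjecture of Mao and Hassibi \cite{mao13}, as stated in \cite[Secs.~I and III]{tut}, that strategies depending only on the current battery level achieve capacity.

We then give two complements. For a battery of any finite size that is filled by each arrival, feedback helps on the same channels when $p$ is close to $1$, and we bound the gain from below (Theorem~\ref{thm:large}). In the noncausal unit-battery setting of \cite[Theorem~1]{sop15}, we replace the BEC example by an exact criterion (Theorem~\ref{thm:nc}).

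\section{System Model}
\label{sec:model}

The channel has input alphabet $\{0,1\}$ and a finite output alphabet $\Y$. Input $x$ produces the output distribution $W_x$, with support $\Y_x$, and $\Y=\Y_0\cup\Y_1$. We call the channel \emph{useless} if $W_0=W_1$, \emph{noiseless} if $\Y_0\cap\Y_1=\emptyset$, and \emph{noisy} otherwise. Logarithms are natural. For $a\in[0,1]$ let $W_a=(1-a)W_0+aW_1$, and let $J(a)$ be the mutual information for a Bernoulli$(a)$ input. For every positive distribution $P$,
\begin{equation}
D(W_a\|P)=(1-a)D(W_0\|P)+aD(W_1\|P)-J(a).
\label{eq:mix}
\end{equation}

The arrivals $E_t$ are i.i.d.\ Bernoulli$(p)$, with $0<p<1$ and $q=1-p$. The battery has integer size $\Bm\ge1$ and, as in \cite{sop18}, each arrival fills it:
\[
X_t\le B_t,\qquad
B_t=\begin{cases}\Bm,&E_t=1,\\ B_{t-1}-X_{t-1},&E_t=0,\end{cases}
\qquad B_0=X_0=0 .
\]
For $\Bm=1$ this is the battery of \cite{sop15,tut}.

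A \emph{strategy} of length $n$ is a sequence of maps $x_t=f_t(e^t)$ obeying the energy constraint. With feedback, the maps are $x_t=f_t(e^t,y^{t-1})$. A code assigns a strategy to each message, and the decoder is a function of $Y^n$ alone. Let $C$ and $\Cfb$ be the capacities without and with feedback. Let $C_n$ and $F_n$ be the corresponding maxima of $I(M;Y^n)$ over random strategies $M$ that are independent of the arrivals and the noise. Then
\begin{equation}
C=\lim_n\frac{C_n}{n}=\sup_n\frac{C_n}{n},\qquad
\Cfb=\lim_n\frac{F_n}{n}=\sup_n\frac{F_n}{n}.
\label{eq:cap}
\end{equation}
Indeed, a strategy can be started at any time by treating the battery as empty. This makes both sequences superadditive, and it turns consecutive blocks into a discrete memoryless channel from $M$ to $Y^n$. Fano's inequality gives the converse. If $W_0\ne W_1$, then $C\ge C_1>0$.

Suppose now that $\Bm=1$. An \emph{attempt strategy} sends $X_t=U_tB_t$, where $U_t\in\{0,1\}$ may depend on past outputs but not otherwise on the arrivals. If $U_t=1$, we say that there is an attempt at time $t$. The battery is empty after every attempt, successful or not. Given the strategy and all earlier inputs and outputs, the battery is therefore full with a probability $b_t$ that depends only on the earlier attempts:
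\begin{equation}
X_t\sim\mathrm{Bernoulli}(U_tb_t),\qquad b_{t+1}=p+qb_t(1-U_t).
\label{eq:att}
\end{equation}
We call $b_t$ the state. If the last attempt was $k$ slots earlier, it equals
\[
\beta_k=1-q^k .
\]
An initially empty battery gives $b_1=p$, but we will allow any $b_1\in[p,1]$.

An \emph{open-loop input} is a random pair $\xi=(b_1,U_1^\infty)$, chosen before transmission and applied to \eqref{eq:att}. Let $O_n$ be the supremum of $I(\xi;Y^n)$ over such inputs. Given $Y^t$, the pair $(b_{t+1},U_{t+1}^\infty)$ is an open-loop input for the remaining slots. Hence $O_n$ is subadditive, and we may define
\[
\Cin=\lim_n O_n/n=\inf_n O_n/n .
\]
Open-loop attempt sequences are the instantaneous Shannon strategies of \cite{mao13,tut}. By Fano's inequality, codes made of them achieve no rate above $\Cin$.

\section{Capacity Without Feedback}

In this section and the next, $\Bm=1$ and $W_0\neq W_1$. With feedback, it is known that strategies acting on the current channel state suffice \cite{ssp}. We need a version of this fact with a remainder term.

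\begin{lemma}
\label{lem:derand}
Let $M$ be a random strategy, with or without feedback, and let $\lambda_t=\Pr\{X_t=1\mid B_t=1,M,Y^{t-1}\}$. Some random attempt strategy with feedback has mutual information at least
\[
I(M;Y^n)+c\sum_{t=1}^n\E[\lambda_t(1-\lambda_t)],\qquad c=\tfrac12p^2\|W_1-W_0\|_1^2 .
\]
In particular, $F_n$ is attained by attempt strategies.
\end{lemma}

\begin{IEEEproof}
Let $R_t$ be i.i.d.\ uniform on $[0,1]$, and attempt at time $t$ if $R_t<\lambda_t(M,Y^{t-1})$. The law of $X_t$ given $(M,Y^{t-1},B_t)$ is unchanged. By induction, so is the law of $(M,Y^t,B_{t+1})$. The new strategy is selected by $(M,R^n)$, and
\[
I(M,R^n;Y^n)\ge I(M;Y^n)+\sum_t I(U_t;Y_t\mid M,Y^{t-1}).
\]
Given $(M,Y^{t-1})$, the bit $U_t$ is Bernoulli$(\lambda_t)$ and independent of $B_t$. It selects between the output laws $W_0$ and $W_b$, where $b=\Pr\{B_t=1\mid M,Y^{t-1}\}\ge p$. By Pinsker's inequality, the resulting mutual information is at least $c\lambda_t(1-\lambda_t)$.
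\end{IEEEproof}

\begin{lemma}
\label{lem:reduce}
If the channel is noisy and $C=\Cfb$, then $\Cin\ge\Cfb$.
\end{lemma}

\begin{IEEEproof}
Let $M$ attain $C_n$, and put $\hat u_t(M,Y^{t-1})=\mathbf 1\{\lambda_t>1/2\}$. Then $\epsilon_t=\Pr\{X_t\ne\hat u_tB_t\}$ is at most $2\E[\lambda_t(1-\lambda_t)]$. By Lemma~\ref{lem:derand} and \eqref{eq:cap},
\[
\sum_{t\le n}\epsilon_t\le 2(F_n-C_n)/c=o(n).
\]
Choose $y_*$ with $w=\min\{W_0(y_*),W_1(y_*)\}>0$. Fix $L$ and let $n$ be a multiple of $L$. For the block of slots $\tau+1,\dots,\tau+L$, define
\[
U_j=\hat u_{\tau+j}(M,Y^\tau y_*^{j-1}),\qquad 1\le j\le L,
\]
where $y_*^{j-1}$ denotes $j-1$ copies of $y_*$. There is no feedback, so $(M,E^n,Y^\tau)$ determines whether $X_{\tau+j}\ne U_jB_{\tau+j}$. Given these variables, the next $j-1$ outputs all equal $y_*$ with probability at least $w^L$, and in that case $U_j=\hat u_{\tau+j}(M,Y^{\tau+j-1})$. Therefore
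\[
\Pr\{X_{\tau+j}\ne U_jB_{\tau+j}\}\le w^{-L}\epsilon_{\tau+j}.
\]

Let $Y'$ be the block of outputs obtained by running the attempts $U^L$ from the same charge, with the same arrivals and noise. It equals $Y_{\tau+1}^{\tau+L}$ unless one of these $L$ events occurs. It depends on $Z=(M,Y^\tau,B_\tau-X_\tau)$ only through an open-loop input. By Fano's inequality,
\begin{align*}
I(M;Y_{\tau+1}^{\tau+L}\mid Y^\tau)&\le I(Z;Y')+H(Y_{\tau+1}^{\tau+L}\mid Y')\\
&\le O_L+\log2+Lw^{-L}\log|\Y|\sum_{j=1}^L\epsilon_{\tau+j}.
\end{align*}
Summing over blocks and letting $n\to\infty$ gives $LC\le O_L+\log 2$. Now let $L\to\infty$.
\end{IEEEproof}

\section{Capacity With Feedback}

Let $\bar F_n$ be the supremum of $I(b_1,\sigma;Y^n)$ over all joint laws of an initial state $b_1\in[p,1]$ and an attempt strategy $\sigma$ with feedback.

\begin{lemma}
\label{lem:const}
There is a constant $K_0$ such that $n\Cfb-K_0\le F_n\le\bar F_n\le n\Cfb+K_0$ for all $n$.
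\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:derand} gives $F_n\le\bar F_n$. Realize $b_1$ by a random initial charge, and let $N$ be the time of the first arrival. A transmitter with an empty battery can send zeros before time $N$ while simulating the outputs of $(b_1,\sigma)$ privately. At time $N$ the real and simulated batteries are both full, and it continues $\sigma$ from the simulated history. The simulated outputs, followed by the real ones, have the desired law. They differ from the real outputs only before time $N$. Hence $\bar F_n\le F_n+K_0$, where $K_0=H(N)+\E[N]\log|\Y|$.

Like $O_n$, the sequence $\bar F_n$ is subadditive, so $\bar F_n\ge n\lim_m\bar F_m/m=n\Cfb$. Finally, $F_n\le n\Cfb$ by \eqref{eq:cap}.
\end{IEEEproof}

We next express $\Cfb$ in dual form. Evaluating a divergence bound by dynamic programming is an established technique; see \cite{hul} and the earlier dual bounds of \cite{than}. Here we need a bound that is tight up to an additive constant after every output history.

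Let $Q(\cdot|h)$ be a distribution on $\Y$ for each finite output word $h$, and let $V(h,b)$ be real. For $u\in\{0,1\}$ put
\begin{align*}
T_u(h,b)&=D\big(W_{ub}\|Q(\cdot|h)\big)+\sum_yW_{ub}(y)V\big(hy,p+qb(1-u)\big)-\Cfb,\\
\rho(h,b,u)&=V(h,b)-T_u(h,b).
\end{align*}
We call $\rho$ the \emph{regret}. We write $Q_h$ for the law of the sequence that these conditional distributions generate after $h$, and $Q$ for $Q_\emptyset$.

\begin{lemma}
\label{lem:dual}
There are $\delta>0$, $K<\infty$, a modulus of continuity $\omega$, and a pair $(Q,V)$ such that, for all $h,y,u$ and all $b,b'\in[p,1]$,
\begin{equation}
Q(y|h)\ge\delta,\quad |V(h,b)|\le K,\quad |V(h,b)-V(h,b')|\le\omega(|b-b'|),\quad \rho(h,b,u)\ge0 .
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix a horizon $n$. Let $P_{b,\sigma}$ be the output law of \eqref{eq:att} under the attempt strategy $\sigma$ from state $b\in[0,1]$. Take a random attempt strategy attaining $F_n$, and let $Q$ be its output law. By the Kuhn--Tucker conditions \cite[Theorem~4.5.1]{gal}, $D(P_{p,\sigma}\|Q)\le F_n$ for all $\sigma$, with equality for those used with positive probability. Attempting in every slot gives an output law of full support, so $Q$ is positive. For $|h|=t\le n$ define
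\[
V(h,b)=\max_\sigma D(P_{b,\sigma}\|Q_h)-(n-t)\Cfb,
\]
where the strategies have length $n-t$. By the chain rule, $V=\max\{T_0,T_1\}$ for $t<n$.

We show by backward induction that $V$ is nondecreasing in $b$. The induction hypothesis makes $T_0$ nondecreasing. The function $T_1$ is convex in $b$, and $T_1(h,0)=T_0(h,0)$. So for $b\le b'$,
\[
T_1(h,b)\le\max\{T_0(h,0),T_1(h,b')\}\le V(h,b').
\]

A maximal divergence from any fixed output law is an upper bound on mutual information. Hence $V(h,p)\ge F_{n-t}-(n-t)\Cfb\ge-K_0$. On the other hand, each strategy in use maximizes $D(P_{p,\sigma}\|Q)$, so it continues optimally from every history that it reaches. Therefore
\[
V(h,p)\le\E[V(h,b_{t+1})\mid Y^t=h]=I(\sigma;Y_{t+1}^n\mid Y^t=h)-(n-t)\Cfb\le K_0 .
\]

Now $T_1(h,p)\le V(h,p)$ gives $D(W_p\|Q(\cdot|h))\le\Cfb+2K_0$. Since $W_p$ is positive, this yields a lower bound $\delta$ independent of $n$ and $h$. Consequently $T_1(h,b)$ is $-H(W_b)$ plus an affine function of uniformly bounded slope. These functions have a common nondecreasing modulus $\omega$. Waiting multiplies distances between states by $q$, so by induction $V$ has the same modulus. Take $K=K_0+\omega(1)$, and let $n\to\infty$ along a diagonal subsequence given by the Arzel\`a--Ascoli theorem.
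\end{IEEEproof}

Fix $\delta$, $K$ and $\omega$, and call any $(Q,V)$ satisfying \eqref{eq:dual} a \emph{dual pair}. Dual pairs form a compact set under convergence for each $h$, uniformly in $b$. Prefixing all histories by a fixed word gives another dual pair, which we call the \emph{shift} by that word.

For an open-loop input put $\rho_t=\rho(Y^{t-1},b_t,U_t)$. The chain rule gives
\begin{align}
I(\xi;Y^m)+D(P_{Y^m}\|Q)+\sum_{t=1}^m\E\rho_t
&=m\Cfb+\E V(\emptyset,b_1)-\E V(Y^m,b_{m+1})\nonumber\\
&\in[m\Cfb-2K,\;m\Cfb+2K].
\label{eq:balance}
\end{align}
We say that $\xi$ has \emph{zero regret} if $\rho_t=0$ a.s.\ for all $t\ge1$.

\section{When Does Feedback Help?}

\begin{theorem}
\label{thm:main}
Let $\Bm=1$ and $0<p<1$, with arrivals known causally at the transmitter only. For a channel with binary input and finite output alphabet, $\Cfb>C$ if and only if $W_0\ne W_1$ and $\Y_0\cap\Y_1\ne\emptyset$.
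\end{theorem}

The main step is the following result, whose proof occupies Appendix~\ref{app:inst}.

\begin{theorem}
\label{thm:inst}
In the setting of Theorem~\ref{thm:main}, if $W_0\ne W_1$ then $\Cin<\Cfb$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For a noisy channel, combine Lemma~\ref{lem:reduce} with Theorem~\ref{thm:inst}. For a useless channel, both capacities are zero. For a noiseless channel, write $Y_t$ as a function of $X_t$ and an independent noise variable $\Xi_t$. With feedback, $I(M;Y^n)\le I(M;X^n\mid\Xi^n)$. Fixing $\Xi^n$ turns $M$ into a strategy without feedback, and the outputs of a noiseless channel determine its inputs. Hence $F_n\le C_n$.
\end{IEEEproof}

For the noiseless channel, the two theorems give $\Cin<C$ for every $0<p<1$. Thus instantaneous Shannon strategies are strictly suboptimal, however much memory the codebook distribution has. The comparisons in \cite{tut} were numerical and concerned particular codebook distributions.

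The reason behind Theorem~\ref{thm:inst} is as follows. An open-loop input that achieves $\Cfb$ must make optimal decisions after every output history, although it sees none of them. Convexity in the state then allows only two consecutive values for the gap between attempts. Indifference between these two gaps, after all histories, forces the channel inputs to be i.i.d. But attempts with only two consecutive gaps cannot produce i.i.d.\ inputs.

\section{Larger Batteries}

Theorem~\ref{thm:main} gives no explicit lower bound on the gain, and its proof uses the fact that an attempt empties the battery. When arrivals are frequent, we can bound the gain for every battery size. Let $C_0=J(\pi)=\max_aJ(a)$ be the capacity without an energy constraint. For $W_0\ne W_1$ we have $0<\pi<1$ and
\begin{equation}
D(W_0\|W_\pi)=D(W_1\|W_\pi)=C_0 .
\label{eq:kkt}
\end{equation}
Define
\[
\ell(\epsilon)=J(1-\epsilon),\qquad
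\theta=\sum_y\Big[W_1(y)-\frac{(1-\pi)^2}{\pi^2}W_0(y)\Big]^+ .
\]
Every noisy channel has $\theta<1$. The next theorem is proved in Appendix~\ref{app:large}.

\begin{theorem}
\label{thm:large}
In the model of Section~\ref{sec:model}, fix a noisy channel and $\Bm\ge1$. As $p\to1$,
\begin{align}
C_0-C&\ge\big(\pi^{\Bm+1}-o(1)\big)\,\ell(q^{\Bm}),\label{eq:lossnf}\\
C_0-\Cfb&\le\big(\kappa+o(1)\big)\,\ell(q^{\Bm}),\qquad
\kappa=\pi^{\Bm+1}\,\frac{\theta^{\lfloor\Bm/2\rfloor}+\theta^{\lceil\Bm/2\rceil}}{2}.\label{eq:lossfb}
\end{align}
In particular, $\Cfb>C$ for all $p<1$ sufficiently close to $1$.
\end{theorem}

For the BEC with erasure probability $\alpha$ we have $\theta=1-\alpha$. For the BSC with crossover probability $\alpha<1/2$ we have $\theta=1-2\alpha$. In the limit $p\to1$, the fraction of the loss $C_0-C$ that remains with feedback is thus exponentially small in the battery size. We do not know whether feedback helps for all $p$ when $\Bm\ge2$.

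\section{Noncausal Energy Arrival Information}

We return to $\Bm=1$, and let both ends know $E^n$ in advance. The capacities are then
\begin{equation}
C^{\mathrm{nc}}=\sum_{k\ge1}p^2q^{k-1}\max I(X^k;Y^k),\qquad
\Cfb^{\mathrm{nc}}=\sum_{k\ge1}p^2q^{k-1}\max\sum_{t=1}^kI(X_t;Y_t\mid Y^{t-1}).
\label{eq:nc}
\end{equation}
The maxima are over inputs with $\sum_tX_t\le1$, without and with feedback respectively. These formulas are \cite[Theorem~1]{sop15} for the BEC, and are established in \cite{sop18} for general memoryless channels. Appendix~\ref{app:nc} uses them to prove the following criterion.

\begin{theorem}
\label{thm:nc}
Let $\Bm=1$ and $0<p<1$. For a channel with binary input and finite output alphabet, $\Cfb^{\mathrm{nc}}>C^{\mathrm{nc}}$ if and only if $W_1(y)/W_0(y)$ is not constant on $\Y_0$.
\end{theorem}

The criteria of Theorems~\ref{thm:main} and~\ref{thm:nc} differ. On a nondegenerate Z-channel in which a $0$ is always received correctly, feedback helps when the arrivals are known only causally at the transmitter. It does not help when both ends know them in advance.

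\appendices

\section{Proof of Theorem~\ref{thm:inst}}
\label{app:inst}

Suppose that $\Cin\ge\Cfb$, so that $O_n\ge n\Cfb$ for all $n$. We use two facts repeatedly. First, the laws of open-loop inputs form a weakly compact set, and for fixed $m$ each term on the left of \eqref{eq:balance} is jointly continuous in that law and the dual pair. Second, $W_0$ and $W_1$ are linearly independent, so without feedback the law of $Y^m$ determines the law of $X^m$.

\subsection{An Exactly Optimal Input}

Take an open-loop input with $I(\xi;Y^{m^2})\ge m^2\Cfb-1$, and any dual pair. By \eqref{eq:balance}, the divergence and the expected regrets over $m^2$ slots add up to at most $2K+1$. Split this sum into $m$ blocks of length $m$ by the chain rule. For some block and some history $h$ preceding it, the conditional contribution of the block given $h$ is at most $(2K+1)/m$.

Condition the remaining input on $h$, shift the pair by $h$, and let $m\to\infty$ along a convergent subsequence. We obtain a dual pair $(Q,V)$ and an open-loop input that has \emph{zero regret and output law $Q$}. Both properties persist if we condition on any history and shift the pair accordingly.

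We may assume that there is a symbol $y_0$ such that, for all $t$, the event $Y^t=y_0^t$ has positive probability given almost every value of $\xi$. For a noisy channel, take $y_0\in\Y_0\cap\Y_1$. For a noiseless channel, first condition on an initial output in $\Y_1$. The new initial state is $p$, so all states are less than $1$, and any $y_0\in\Y_0$ will do.

\subsection{A Stationary Limit}

Apply \eqref{eq:balance} to the input conditioned on $Y^t=h$, first with the pair shifted by $h$ and then with the pair shifted by an arbitrary word $h'$. This gives
\begin{equation}
I(\xi;Y_{t+1}^{t+m}\mid Y^t=h)\ge m\Cfb-2K,\qquad D(Q_h\|Q_{h'})\le4K .
\label{eq:bounded}
\end{equation}
The second bound holds over every horizon, hence on infinite sequences.

The tail $\sigma$-field of $Q$ is trivial. Indeed, suppose that a tail event had probability in $(0,1)$. By L\'evy's zero--one law, for every $\epsilon>0$ there would be histories $h,h'$ of equal length given which it has probability above $1-\epsilon$ and below $\epsilon$, respectively. The event depends only on the later outputs, so this contradicts \eqref{eq:bounded} for small $\epsilon$.

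The law of $Y_2^\infty$ is $\sum_yQ(y|\emptyset)Q_y$. By \eqref{eq:bounded} it has a density $\varphi$ with respect to $Q$. The total variation distance between the laws of $Y_{t+1}^\infty$ and $Y_{t+2}^\infty$ is at most
\[
\E_Q\big|\E_Q[\varphi\mid Y_{t+1}^\infty]-1\big| .
\]
This tends to zero, by reverse martingale convergence and tail triviality.

Let $t\to\infty$ along a subsequence on which both the law of $(b_{t+s},U_{t+s})_{s\in\mathbb Z}$ and the shift of the pair by $y_0^t$ converge. Coordinates with $t+s\le0$ are filled arbitrarily. From now on, $(b_s,U_s)_{s\in\mathbb Z}$ and $(Q,V)$ denote the limits. The sequences $X$ and $Y$ are generated by \eqref{eq:att} and the channel, and $\xi=(b_1,U_1^\infty)$. We have:
\begin{enumerate}
\item[(a)] $(X_s,Y_s)_{s\in\mathbb Z}$ is stationary, and every finite output word has positive probability;
\item[(b)] $I(\xi;Y^m)\ge m\Cfb-2K$ and $D(P_{Y^m}\|Q)\le4K$ for all $m$;
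\item[(c)] $\xi$ has zero regret.
\end{enumerate}
For (a), the total variation estimate makes $Y$ stationary, and hence also $X$. The lower bound $\delta^m$ on the probability of a word of length $m$ passes to the limit.

For (b), note that before the limit $Y^t$, $(b_{t+1},U_{t+1}^\infty)$ and $Y_{t+1}^{t+m}$ form a Markov chain. Removing the conditioning in \eqref{eq:bounded} therefore cannot decrease the mutual information. The divergence bound then follows from \eqref{eq:balance}.

For (c), recall that before the limit the history $y_0^t$ is possible for almost every input. So the \emph{unconditioned} input $(b_{t+1},U_{t+1}^\infty)$ has zero regret for the pair shifted by $y_0^t$. This property passes to the limit.

\subsection{The Attempt Patterns That Occur}
\label{app:words}

The law of $U_1^\infty$ has no atom. If $U_1^\infty$ is fixed, $b_1$ affects only the input at the first attempt, so the mutual information is at most $\log2$. An atom of mass $a>0$ would thus give, by \eqref{eq:balance},
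\[
I(\xi;Y^m)\le2\log2+(1-a)(m\Cfb+2K).
\]
This contradicts (b), since $\Cfb>0$.

Almost surely there is an attempt at some time $s\le0$. On the complementary event, $X_s=0$ for all $s\le0$. A stationary binary sequence a.s.\ has no first $1$, so $X$ vanishes identically on this event. Each attempt succeeds with probability at least $p$, so $U$ also vanishes a.s.\ on this event. As there are no atoms, the event is null. It follows that $b_s<1$ a.s.\ for all $s\ge1$.

For $u\in\{0,1\}^m$, say that the word $1u$ \emph{occurs} if $\Pr\{U_s^{s+m}=1u\}>0$. This does not depend on $s$. To see this, let
\[
\mu_s(u)=\Pr\{X_s=1,\;U_{s+1}^{s+m}=u\},
\]
which lies between $p\Pr\{U_s^{s+m}=1u\}$ and $\Pr\{U_s^{s+m}=1u\}$. We have
\[
\Pr\{X_s^{s+m}=1x\}=\sum_u\mu_s(u)\Gamma(x|u),
\]
where $\Gamma$ is the kernel \eqref{eq:att} started from state $p$. Here $\Gamma(u|u)>0$, and $\Gamma(x|u)=0$ unless $x\le u$ coordinatewise. Thus $\Gamma$ is triangular and invertible, and (a) shows that $\mu_s$ does not depend on $s$.

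Let $\G$ be the set of gaps $k\ge1$ for which $10^{k-1}1$ occurs. If $|\G|\le1$, then $U_1^\infty$ takes only countably many values and has an atom. So $|\G|\ge2$.

\subsection{There Are Only Two Gaps}

For $x\in\{0,1\}$ put
\[
\psi_x(h)=D\big(W_x\|Q(\cdot|h)\big)+\sum_yW_x(y)V(hy,p)-\Cfb .
\]
By \eqref{eq:mix}, $T_1(h,b)=\psi_0(h)+b(\psi_1(h)-\psi_0(h))-J(b)$.

Fix a history $h$ of length $t$. Let $H_j$ be $h$ followed by the first $j$ terms of an i.i.d.\ sequence with law $W_0$. Define
\begin{align*}
S_j&=\sum_{i=0}^{j-1}\Big(\E D\big(W_0\|Q(\cdot|H_i)\big)-\Cfb\Big),\qquad
\Delta_j=\E[\psi_1(H_{j-1})-\psi_0(H_{j-1})],\\
a_j&=\begin{cases}S_j+\E V(H_j,p),&j\ge0,\\ V(h,\beta_{1-j}),&j<0.\end{cases}
\end{align*}
The sequences $\Delta_j$ and $a_{j-1}-a_j$ are bounded, and $a_j=S_{j-1}+\E\psi_0(H_{j-1})$ for $j\ge1$. For $j,k\ge1$, apply $V\ge T_0$ repeatedly and then $V\ge T_1$ once:
\begin{equation}
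a_{j-k}\ \ge\ S_{j-1}+\E V(H_{j-1},\beta_k)\ \ge\ a_j+\beta_k\Delta_j-J(\beta_k).
\label{eq:edge}
\end{equation}

Equality holds throughout \eqref{eq:edge} if
\begin{equation}
\Pr\{Y^t=h,\ U_{t+j-k}^{t+j}=10^{k-1}1\}>0 .
\label{eq:tight}
\end{equation}
Indeed, the states are less than $1$. On the event in \eqref{eq:tight}, the outputs $Y_{t+1}^{t+j-1}$ therefore take every value in $\Y_0^{j-1}$ with positive probability. By (c), all the regrets dropped in \eqref{eq:edge} are zero.

Take $h=\emptyset$. Then \eqref{eq:tight} holds for all $j\ge1$ and $k\in\G$. Choose a subsequence along which the Ces\`aro means of $a_{j-1}-a_j$ and of $\Delta_j$ converge, to $d$ and $\Delta$ respectively. Set
\[
f(b)=d\,\frac{\log(1-b)}{\log q}-b\Delta+J(b),\qquad 0\le b<1 .
\]
Averaging \eqref{eq:edge} over $j$ shows that $f(\beta_k)=kd-\beta_k\Delta+J(\beta_k)\ge0$ for all $k\ge1$, with equality for $k\in\G$. Also $f(0)=0$. On $(0,1)$,
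\begin{equation}
(1-b)^2f''(b)=\frac{d}{\log(1/q)}-\sum_y\frac{(1-b)\big(W_1(y)-W_0(y)\big)^2}{W_0(y)+W_1(y)\,b/(1-b)},
\label{eq:curv}
\end{equation}
which is strictly increasing in $b$.

Suppose that $g,g'\in\G$ and $g'\ge g+2$. At the points $0<\beta_g<\beta_{g+1}<\beta_{g'}$, the function $f$ is respectively zero, zero, nonnegative and zero. Applying the mean value theorem to $f$ and then to $f'$ gives $b<b'$ with $f''(b)\ge0\ge f''(b')$. This contradicts \eqref{eq:curv}. Hence
\[
\G=\{g,g+1\}\quad\text{for some }g\ge1 .
\]
If $g=1$, the word $100$ does not occur, since otherwise $1000\cdots$ would be an atom of $U_1^\infty$.

\subsection{The Inputs Are Independent}

We claim that for \emph{every} history $h$, condition \eqref{eq:tight} holds for $k=g$ and $j\ge1$, and for $k=g+1$ and $j\ge2$. If $\Y_0=\Y$, every history is possible for almost every input, and the claim follows from Appendix~\ref{app:words}.

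Otherwise, some output symbol can be produced only by an attempt. By (a), $1^i$ then occurs for every $i$, so $g=1$. The word $1^i0$ also occurs, as otherwise $111\cdots$ would be an atom. Since $100$ does not occur, $1^i01$ does. Place $1^{t+j+1}$ (for $k=1$) or $1^{t+j-1}01$ (for $k=2$, $j\ge2$) at time $0$. In either case $U_0=\dots=U_t=1$, so the first $t$ outputs are i.i.d.\ with the positive law $W_p$. This proves the claim.

Fix any $h$, and keep the constants $d$ and $\Delta$ found above. Put $e_j=a_{j-1}-a_j-d$ and $\eta_j=\Delta_j-\Delta$. Since $f(\beta_g)=f(\beta_{g+1})=0$, equality in \eqref{eq:edge} reads
\[
\sum_{i=j-g+1}^{j}e_i=\beta_g\eta_j\quad(j\ge1),\qquad
\sum_{i=j-g}^{j}e_i=\beta_{g+1}\eta_j\quad(j\ge2).
\]
Subtraction gives $e_{j-g}=pq^g\eta_j$ for $j\ge2$. Substituting this into the first equation, we obtain
\[
\beta_g\eta_j=pq^g(\eta_{j+1}+\dots+\eta_{j+g}),\qquad j\ge1 .
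\]
The sequence $\eta_j$ is bounded, and $gpq^g<p(1+q+\dots+q^{g-1})=\beta_g$. Taking suprema of absolute values shows that $\eta_j=0$ for all $j\ge1$. Hence also $e_1=0$. Since $a_0=V(h,p)$ and $a_1=\psi_0(h)$, we have shown that
\[
\psi_x(h)=V(h,p)-d+x\Delta\qquad\text{for all $h$ and }x\in\{0,1\}.
\]

This identity telescopes. Uniformly in $m$ and $x^m$,
\[
D(W_{x_1}\times\dots\times W_{x_m}\|Q)=m(\Cfb-d)+\Delta\sum_{t=1}^mx_t+O(1).
\]
Let $r=\Pr\{X_1=1\}$. Average over our stationary input, using (b), and then over an i.i.d.\ Bernoulli$(r)$ input. This gives
\[
I(X^m;Y^m)=m(\Cfb-d+r\Delta)+O(1),\qquad
mJ(r)\le m(\Cfb-d+r\Delta)+O(1).
\]
So $mH(Y_1)-H(Y^m)=mJ(r)-I(X^m;Y^m)$ is bounded above. By stationarity this sequence is nonnegative and superadditive, so it is zero. Thus $Y$ is i.i.d., and therefore $X$ is i.i.d.\ Bernoulli$(r)$.

\subsection{The Contradiction}

Attempts occur, so $r>0$. Then $\Pr\{X_0=X_1=1\}>0$, which forces $g=1$. Condition on $X_0=1$, so that $b_1=p$. The pair $(U_1,U_2)$ then equals $(0,0)$ with probability zero, and $(0,1)$ with some probability $z>0$.

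The conditional mean of $X_1$ gives $r=p(1-z)$. The conditional mean of $X_1X_2$ shows that $(U_1,U_2)=(1,1)$ has probability $r^2/p^2=(1-z)^2$. Since $\beta_2=p(1+q)$, the conditional mean of $X_2$ gives
\[
p(1-z)=z\,p(1+q)+(1-z)^2p .
\]
This simplifies to $z(z+q)=0$, which is impossible. Hence $\Cin<\Cfb$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}

By \eqref{eq:mix} and \eqref{eq:kkt}, $D(W_a\|W_\pi)=C_0-J(a)$. So every random strategy, with or without feedback, satisfies
\begin{equation}
nC_0-I(M;Y^n)=\sum_{t=1}^nI(X_t;Y_t\mid M,Y^{t-1})+D(P_{Y^n}\|W_\pi^n).
\label{eq:loss}
\end{equation}
The function $\ell$ is concave, increases near $0$, and equals
\[
\ell(\epsilon)=\epsilon D(W_0\|W_{1-\epsilon})+(1-\epsilon)D(W_1\|W_{1-\epsilon}).
\]
Let $\epsilon\to0$. If $\Y_0\subseteq\Y_1$, the first term is asymptotic to $\epsilon D(W_0\|W_1)$ and the second is $O(\epsilon^2)$. Otherwise, the first is asymptotic to $W_0(\Y\setminus\Y_1)\,\epsilon\log(1/\epsilon)$ and the second is $O(\epsilon)$. In both cases, for fixed $a>0$,
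\begin{equation}
\ell(\epsilon)\sim\epsilon D(W_0\|W_{1-\epsilon}),\qquad \ell(a\epsilon)\sim a\ell(\epsilon),\qquad \epsilon=O(\ell(\epsilon)).
\label{eq:ell}
\end{equation}

\subsection{Achievability With Feedback}

Group the slots into pairs $(t,t+1)$ with $t$ odd. Draw $U_t\sim\mathrm{Bernoulli}(\pi)$ afresh in each pair. Let $\mu(y)=\pi W_1(y)/W_\pi(y)$. For each $y$, take the coupling of Bernoulli$(\mu(y))$ and Bernoulli$(\pi)$ that gives the value $(1,1)$ probability $[\mu(y)+\pi-1]^+$. After seeing $Y_t=y$, draw $U_{t+1}$ from this coupling given that its first coordinate is $U_t$, or arbitrarily if that condition has probability zero.

In every slot, send $X_t=U_t$, unless $U_t=1$ and the battery is empty. In that case send $0$, and call this a \emph{drop}. Let $M$ consist of the random numbers used, so that $U_t$ is a function of $(M,Y^{t-1})$.

Run the same scheme with the same $M$ and noise but with unlimited energy, and call its inputs $\tilde U_t$. They are independent of the arrivals, and the corresponding outputs are i.i.d.\ $W_\pi$. The pairs of $\tilde U$ are independent, have Bernoulli$(\pi)$ marginals, and equal $(1,1)$ with probability
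\[
\sum_yW_\pi(y)[\mu(y)+\pi-1]^+=\pi^2\theta .
\]
Moreover, $U_t=\tilde U_t$ unless there is a drop at time $t-1$.

A drop at time $t>\Bm+1$ requires that there be no arrival in slots $t-\Bm+1,\dots,t$. If there are arrivals at both $t-\Bm-1$ and $t-\Bm$, then there are no drops in slots $t-\Bm-1,\dots,t-1$. A drop at $t$ then also requires $\tilde U_{t-\Bm}=\dots=\tilde U_t=1$. This window contains $\lfloor\Bm/2\rfloor$ or $\lceil\Bm/2\rceil$ whole pairs, according to the parity of $t$. So the long-run average probability of a drop is at most
\[
\bar\epsilon=\kappa q^{\Bm}+2q^{\Bm+1}.
\]

The $t$-th summand in \eqref{eq:loss} equals $\E\,\ell(\Pr\{\text{drop at }t\mid M,Y^{t-1}\})$. By concavity, these summands contribute at most $\ell(\bar\epsilon)$ per slot in the limit $n\to\infty$, when $q$ is small.

For the divergence, let $v$ be the probability of a drop in a given pair, conditional on all earlier outputs. A drop requires a missed arrival in the same slot, so $v\le2q$. The conditional output law of the pair is within total variation $v$ of the positive law $W_\pi^2$. Its divergence from that law is therefore $O(v^2)=O(qv)$. By the chain rule, the divergence in \eqref{eq:loss} contributes $O(q\bar\epsilon)$ per slot. Now \eqref{eq:cap} and \eqref{eq:ell} give \eqref{eq:lossfb}.

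\subsection{Converse Without Feedback}

Fix $L>\Bm$. For each $q$, choose a multiple $n$ of $L$ with $C_n/n\ge C-q\ell(q^{\Bm})$, and let $M$ attain $C_n$. Pick one of the $n/L$ consecutive blocks uniformly at random, and let $\tau+1$ be its first slot. Write $\mathbf X$ and $\mathbf Y$ for its inputs and outputs, and put $Z=(\tau,M,Y^\tau)$. Divergence from a product law is superadditive over blocks and convex. Hence \eqref{eq:loss} gives
\begin{equation}
I(\mathbf X;\mathbf Y\mid Z)+D(P_{\mathbf Y}\|W_\pi^L)\le L(C_0-C)+Lq\,\ell(q^{\Bm}).
\label{eq:block}
\end{equation}

To prove \eqref{eq:lossnf}, it suffices to consider sequences $q\to0$ along which the right side tends to zero. The law of $\mathbf X$ then tends to the i.i.d.\ Bernoulli$(\pi)$ law. The mutual information of $L$ channel uses is continuous in the input law and vanishes only at point masses. So there are words $x(Z)$ and numbers $\eta(q)\to0$ such that
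\begin{equation}
\Pr\{\mathbf X\ne x(Z)\mid Z\}\le\eta(q)
\label{eq:mode}
\end{equation}
with probability tending to one. The law of $x(Z)$ also tends to the i.i.d.\ Bernoulli$(\pi)$ law.

Condition on a value $z$ satisfying \eqref{eq:mode}, and write $x=x(z)$. Let $\nu(x)$ be the number of windows of $\Bm+1$ consecutive ones in $x$. Let $\epsilon$ be the probability that $\mathbf X$ has a $0$ in some position where $x$ has a $1$. Such a $0$ must appear whenever the last $\Bm$ slots of one of these windows have no arrival. The arrivals in the block are independent of $Z$, and any two of these events intersect with probability at most $q^{\Bm+1}$. Hence
\[
\nu(x)q^{\Bm}-L^2q^{\Bm+1}\le\epsilon\le\eta(q).
\]

If an input word has a $0$ in a position where $x$ has a $1$, project the output onto that position. The output law there given $z$ is $W_{1-\epsilon'}$ for some $\epsilon'\le\epsilon$. So the divergence of this word's output law from $P_{\mathbf Y|z}$ is at least $D(W_0\|W_{1-\epsilon'})\ge D(W_0\|W_{1-\epsilon})$. By \eqref{eq:ell},
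\[
I(\mathbf X;\mathbf Y\mid Z=z)\ge\epsilon D(W_0\|W_{1-\epsilon})\ge(\nu(x)-o(1))\,\ell(q^{\Bm}),
\]
uniformly over these $z$. Finally, $\E\,\nu(x(Z))\to(L-\Bm)\pi^{\Bm+1}$. Substituting in \eqref{eq:block}, and letting first $q\to0$ and then $L\to\infty$, proves \eqref{eq:lossnf}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:nc}}
\label{app:nc}

\subsection{Constant Likelihood Ratio}

Let $\bar Y_t$ be obtained from $Y_t$ by merging $\Y_0$ into one symbol. If $W_1/W_0$ is constant on $\Y_0$, then given $\bar Y_t$ the output $Y_t$ is independent of $X_t$ and of the past. Therefore
\[
\sum_{t=1}^kI(X_t;Y_t\mid Y^{t-1})\le H(\bar Y^k)-\sum_{t=1}^kH(\bar Y_t\mid X_t).
\]
Every slot with $X_t=0$ produces the merged symbol. So the law of $(X^k,\bar Y^k)$ depends only on the law of the position of the single $1$, or its absence. That law can be reproduced without feedback, and the right side then equals $I(X^k;\bar Y^k)\le I(X^k;Y^k)$. Thus the two series in \eqref{eq:nc} agree term by term.

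\subsection{Nonconstant Likelihood Ratio}

Feedback cannot decrease any term of \eqref{eq:nc}, so it suffices to show a gain for $k=2$. By symmetry and concavity, some optimal input without feedback gives each of $(0,1)$ and $(1,0)$ the same probability $a\in(0,1/2]$. Put $z=a/(1-a)$ and $\mu_0(y)=(1-a)W_0(y)/W_a(y)$. The mutual information of this input is
\[
J(a)+\sum_yW_a(y)\,J\big(z\mu_0(y)\big).
\]
With feedback, $z\mu_0(y)$ can be replaced by any number in $[0,\mu_0(y)]$, separately for each $y$. Since $J$ is strictly concave, there is a gain unless
\[
z\mu_0(y)=\min\{\mu_0(y),\pi\}\quad\text{for all }y .
\]

If $z<1$, this condition makes $\mu_0$ constant on $\Y_0$, contrary to the hypothesis. If $z=1$, it says that $(1-\pi)W_0(y)\le\pi W_1(y)$ for all $y$. Summing over $y$ and using $W_0\ne W_1$ gives $\pi>1/2$. It follows that for $0\le s<1$ and all $y$,
\[
\frac{\pi^2}{(1-s)W_\pi(y)+sW_0(y)}>\frac{(1-\pi)^2}{(1-s)W_\pi(y)+sW_1(y)} .
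\]
Multiply by $(1-s)(W_1(y)-W_0(y))^2$, sum over $y$, and integrate over $s$. By Taylor's formula
\[
D(P\|R)=\int_0^1(1-s)\sum_y\frac{(P(y)-R(y))^2}{(1-s)R(y)+sP(y)}\,ds,
\]
the result is $D(W_0\|W_\pi)>D(W_1\|W_\pi)$. This contradicts \eqref{eq:kkt}. \hfill\IEEEQED

\end{document}
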